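# PROX-REGULARITY OF SETS VIA SECOND-ORDER SUBDIFFERENTIALS AT THE ZERO NORMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed set in $\mathbb R^n$ that is locally the epigraph of a continuous function is shown to be prox-regular if and only if the limiting second-order subdifferential of its indicator function, relative to the zero normal, is positive semidefinite at every boundary point. An arbitrary closed set in $\mathbb R^n$ is prox-regular at a point if and only if it is normally regular and linearly connected around the point, and this second-order subdifferential at that single point has no negative eigenvalue. Examples show that the side conditions cannot be omitted. We deduce a formula for the reach of compact sets that are normally regular and linearly connected around each point. We also characterize the lower-$C^2$ property of locally Lipschitz functions and the $C^{1,1}$-smoothness of locally Lipschitz mappings.

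2020 *Mathematics Subject Classification.* 49J52, 49J53, 52A30.

*Key words and phrases.* Second-order subdifferential, indicator function, zero normal, prox-regularity, reach, continuous boundary, lower-$C^2$ function.

## 1. Introduction

Mordukhovich's limiting second-order subdifferential [14, Def. 1.118] is obtained by applying the limiting coderivative to a subgradient mapping. For the indicator function $\delta_C$ of a closed set $C\subset\mathbb R^n$, it attaches a multifunction $\partial^2\delta_C(x,v)$ to each point $x\in C$ and each normal $v$ at $x$. This multifunction replaces the second fundamental form when the boundary is not smooth.

Following the characterizations of convex functions in [4, 5], Chieu, Yao and Yen [7] proved that a set with a regular $C^2$ boundary is locally convex exactly when all these multifunctions are positive semidefinite. Their computation splits into two cases. For $v\ne0$ it recovers the curvature of the boundary. For $v=0$ the curvature drops out, and positive semidefiniteness holds whether the set is convex or not. So one part of their test says nothing about smooth sets. It is natural to ask: *what does the positive semidefiniteness of $\partial^2\delta_C(x,0)$ say about a nonsmooth set?*

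For broad classes of sets, the answer turns out to be prox-regularity, the local form of Federer's positive reach [11, 17]. This property has well-known descriptions through projections, distance functions and hypomonotonicity of normals [8, 17]. In the theory of the limiting second-order subdifferential, however, it is normally a hypothesis. It is assumed in the characterizations of tilt stability and variational convexity in [10, 12, 16], and hypomonotonicity is assumed in the coderivative criteria of [6].

Pointwise second-order tests for prox-regularity were obtained only recently, by Rockafellar [19], who introduced strict second subderivatives and strict second-order subdifferentials for the purpose. Phat and Rockafellar [15] then characterized local convexity of arbitrary closed sets through the variational convexity of $\delta_C$ for the zero normal and through strict second subderivatives. We know of no earlier criterion that derives prox-regularity from the ordinary limiting second-order subdifferential of $\delta_C$ at the zero normal.

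This paper gives two such criteria.

- If $C$ is locally the epigraph of a merely continuous function, then positive semidefiniteness of $\partial^2\delta_C(x,0)$ for all $x\in C$ near $\bar x$ is equivalent to prox-regularity at $\bar x$ (Theorem 3.4).
- For an arbitrary closed set, prox-regularity at $\bar x$ is equivalent to three conditions together: linear connectedness around $\bar x$, normal regularity around $\bar x$, and the absence of negative eigenvalues of the single multifunction $\partial^2\delta_C(\bar x,0)$ (Theorem 3.9).

The eigenvalue condition means that the resolvent of the normal cone mapping is Lipschitz-like. That resolvent may still have many branches, and the main work is to exclude them. All our results are finite-dimensional.

Sect. 2 collects definitions and a path lifting property. Sect. 3 proves the two criteria and gives examples that delimit them. For the sets to which the one-point test applies, it also derives a formula for the reach and an eigenvalue test for convexity. Sect. 4 applies the results to epigraphs and graphs of locally Lipschitz functions.

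## 2. Preliminaries

Throughout, $C$ is a nonempty closed subset of the Euclidean space $\mathbb R^n$. We write $\partial C$ for its boundary, $d(\cdot,C)$ for the distance function, and $\Pi$ for the metric projection onto $C$. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$, and $\inf\emptyset=+\infty$.

The contingent cone $T(x;C)$ at $x\in C$ consists of the vectors $w$ with $\liminf_{t\downarrow0}d(x+tw,C)/t=0$. Its polar is the Fréchet normal cone $\widehat N(x;C)$. The limiting normal cone $N(x;C)$ consists of the limits of vectors $v_k\in\widehat N(x_k;C)$ with $x_k\to x$. Its graph
$$G:=\{(x,v): x\in C,\ v\in N(x;C)\}$$
is closed, and it contains $(x,p-x)$ whenever $x\in\Pi(p)$.

The set $C$ is *normally regular* at $a\in C$ if $N(a;C)=\widehat N(a;C)$. It is normally regular *around* $a$ if this holds at all points of $C$ near $a$. Under normal regularity at $a$, the cone $T(a;C)$ is convex, is polar to $N(a;C)$, and equals the Clarke tangent cone [20, 6.26–6.29]. By compactness of the unit sphere and closedness of $G$, for each $\varepsilon>0$ there is then a neighborhood $V$ of $a$ such that
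$$d(x+w,C)\le\varepsilon\|w\|,\qquad \langle v,w\rangle\le\varepsilon\|v\|\|w\| \tag{2.1}$$
for all $x\in C\cap V$, all $v\in N(x;C)$, and all $w\in T(a;C)$ with norm below a fixed positive bound.

For $(x,v)\in G$, the *limiting second-order subdifferential* of $\delta_C$ is given by
$$\partial^2\delta_C(x,v)(u):=\{z:(z,-u)\in N((x,v);G)\}.$$
It is *positive semidefinite* if $\langle z,u\rangle\ge0$ whenever $z\in\partial^2\delta_C(x,v)(u)$. A real number $\lambda$ is an *eigenvalue* of it if $\lambda u\in\partial^2\delta_C(x,v)(u)$ for some $u\neq0$. We call $(x,v)\in G$ a *focal pair* if $-1$ is an eigenvalue, and we put
$$\rho(x):=\inf\{\|v\|:(x,v)\text{ is a focal pair}\}.$$
The focal pairs form a closed set, because $N(\cdot;G)$ has closed graph. Since $G$ is invariant under $(x,v)\mapsto(x,tv)$ for $t>0$, we have
$$\partial^2\delta_C(x,tv)(u)=t\,\partial^2\delta_C(x,v)(u). \tag{2.2}$$
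In particular, $\partial^2\delta_C(x,0)$ has a negative eigenvalue if and only if $(x,0)$ is focal.

The set $C$ is *prox-regular* at $\bar x\in C$ (see [17]) if there are $r>0$ and an open neighborhood $U$ of $\bar x$ such that
$$\langle v,y-x\rangle\le\frac{\|v\|}{2r}\|y-x\|^2\qquad\forall x,y\in C\cap U,\ \forall v\in N(x;C). \tag{2.3}$$
Such an $r$ will be called an *admissible radius* at $\bar x$. The inequality in (2.3) can be rewritten as
$$\|x+v-y\|^2\ge\|v\|^2+\Big(1-\frac{\|v\|}r\Big)\|y-x\|^2. \tag{2.4}$$
Prox-regularity at $\bar x$ implies normal regularity around $\bar x$. The set
$$S:=\{x\in C: C\text{ is not prox-regular at }x\}$$
is a closed subset of $\partial C$. The next fact is standard.

**Lemma 2.1.** *The set $C$ is prox-regular at $\bar x$ if and only if $d(x+v,C)=\|v\|$ for all $(x,v)\in G$ near $(\bar x,0)$. In that case $\Pi(x+v)=\{x\}$ for all $(x,v)\in G$ near $(\bar x,0)$, and $\Pi$ is single-valued and continuous near $\bar x$.*

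*Proof.* If the equality holds for $x\in U$ and $\|v\|\le r$, then $2\langle v,y-x\rangle\le\|y-x\|^2$ for these pairs and all $y\in C$. Taking $\|v\|=r$ gives (2.3).

Conversely, assume (2.3) and let $(x,v)\in G$ be near $(\bar x,0)$. Any $y\in\Pi(x+v)$ lies in $U$, so $y=x$ by (2.4). Applying this to the pairs $(x,p-x)$ with $x\in\Pi(p)$ shows that $\Pi$ is single-valued near $\bar x$. It is continuous there because it is locally bounded and has closed graph. □

A multifunction $F$ with closed graph is *Lipschitz-like* with constant $K$ around $(\bar p,\bar q)\in\operatorname{gph}F$ if, for some $\sigma>0$,
$$F(p)\cap\overline B(\bar q,\sigma)\subset F(p')+\overline B(0,K\|p-p'\|)\qquad\forall p,p'\in\overline B(\bar p,\sigma). \tag{2.5}$$
The Mordukhovich criterion [20, Theorem 9.40] states that the infimum of such constants, finite or not, equals
$$\sup\{\|a\|:(a,-b)\in N((\bar p,\bar q);\operatorname{gph}F),\ \|b\|\le1\}.$$
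As in [6, 16], we pass to resolvents. Put
$$J(p):=\{x:(x,p-x)\in G\},\qquad Q(p):=2J(p)-p.$$
Thus $\operatorname{gph}Q=\{(x+v,x-v):(x,v)\in G\}$.

**Lemma 2.2.** *A pair $(x,v)\in G$ is not focal if and only if $Q$ is Lipschitz-like around $(x+v,x-v)$. The multifunction $\partial^2\delta_C(x,v)$ is positive semidefinite if and only if this holds with every constant $K>1$.*

*Proof.* A vector $(a,-b)$ is normal to $\operatorname{gph}Q$ at this point exactly when $z\in\partial^2\delta_C(x,v)(u)$, where $z=a-b$ and $u=-a-b$. Here $b=0$ means $z=-u$, and $\langle z,u\rangle=\|b\|^2-\|a\|^2$. Both assertions now follow from the criterion. □

Let $(x_0,v_0)\in G$, $h\in\mathbb R^n$ and $K>1$. A *$K$-lift of $h$ from $(x_0,v_0)$* is a curve $(x(\cdot),v(\cdot)):[0,1]\to G$ starting at $(x_0,v_0)$ such that
$$x(t)+v(t)=x_0+v_0+th$$
and $x(\cdot)-v(\cdot)$ is Lipschitz with constant $K\|h\|$. Then $x(\cdot)$ and $v(\cdot)$ are also Lipschitz with that constant.

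**Lemma 2.3.** *If $(\bar x,\bar v)\in G$ is not focal, there is $K>1$ with the following property. For every sufficiently small $\eta>0$, a $K$-lift of $h$ from $(x_0,v_0)\in G$ exists whenever $\|x_0-\bar x\|$, $\|v_0-\bar v\|$ and $\|h\|$ are at most $\eta$. If $\partial^2\delta_C(\bar x,\bar v)$ is positive semidefinite, every $K>1$ has this property.*

*Proof.* By Lemma 2.2, choose $K$ and $\sigma$ so that $Q$ satisfies (2.5) around $(\bar x+\bar v,\bar x-\bar v)$. Let $\eta\le\sigma/(K+2)$, and put $p(t)=x_0+v_0+th$ and $q_0=x_0-v_0$. For any integer $k\geq1$, repeated use of (2.5) gives $q_i\in Q(p(i/k))$ with $\|q_i-q_{i-1}\|\le K\|h\|/k$ for $1\le i\le k$. The choice of $\eta$ keeps all these points in the required balls.

By the Arzelà–Ascoli theorem, a subsequence of the piecewise affine interpolants converges to a $K\|h\|$-Lipschitz curve $q$. Since the graph is closed, $q(t)\in Q(p(t))$. Take $x=(p+q)/2$ and $v=(p-q)/2$. □

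We say that $C$ has the *orthogonality property* around $\bar x$ if there is a neighborhood $U$ of $\bar x$ such that every Lipschitz curve $x:[0,1]\to C\cap U$ satisfies $\dot x(t)\perp N(x(t);C)$ for almost all $t$. The following is the version for sets of a known chain rule; see [3, 9].

**Lemma 2.4.** *The orthogonality property holds around $\bar x$ if $C$ is normally regular around $\bar x$, or if $C$ is semialgebraic.*

*Proof.* If $\dot x(t)$ exists and $0<t<1$, then $\pm\dot x(t)\in T(x(t);C)$. Hence
$$\dot x(t)\perp\widehat N(x(t);C), \tag{2.6}$$
which settles the first case.

In the second case take a finite Whitney stratification of $C$. Fréchet normals at a point are orthogonal to the stratum through that point. By Whitney's condition (a), so are limiting normals. For each stratum $M$, the set $\{t:x(t)\in M\}$ has at most countably many isolated points. At its other points, $\dot x(t)$ is tangent to $M$ whenever it exists. □

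Call a lift *orthogonal* if $\langle v(t),\dot x(t)\rangle=0$ almost everywhere. Since $\dot x+\dot v=h$, an orthogonal $K$-lift satisfies
$$\frac{d}{dt}\|v(t)\|^2=2\langle v(t),h\rangle\quad\text{a.e.} \tag{2.7}$$
It follows that $\|v(\cdot)\|$ is $\|h\|$-Lipschitz. Integrating (2.7) and using $\|v(t)-v_0\|\le Kt\|h\|$, we also get
$$\big|\,\|v(1)\|^2-\|v_0\|^2-2\langle v_0,h\rangle\big|\le K\|h\|^2. \tag{2.8}$$

## 3. Prox-regularity of sets

### 3.1. Necessary conditions

Suppose first that $C=\{\psi\le0\}$, where $\psi$ is $C^2$-smooth and $\nabla\psi\neq0$ on $\partial C$. For $x\in\partial C$ and $\lambda>0$, formula (3.2) of [7] gives
$$\partial^2\delta_C(x,\lambda\nabla\psi(x))(u)=\lambda\nabla^2\psi(x)u+\mathbb R\nabla\psi(x)$$
if $u\perp\nabla\psi(x)$, and the empty set otherwise. So a pair $(x,v)\in G$ with $v\neq0$ is focal exactly when $x+v$ is a center of principal curvature. This explains the terminology.

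The positive semidefiniteness at $v=0$ observed in [7] extends to all prox-regular sets.

**Proposition 3.1.** *If $C$ is prox-regular at $\bar x$ with admissible radius $r$, then $\rho(\bar x)\ge r$ and $\partial^2\delta_C(\bar x,0)$ is positive semidefinite.*

*Proof.* Fix $\bar v\in N(\bar x;C)$ with $\|\bar v\|<r$, and fix $\varepsilon\in(\|\bar v\|/r,1)$. With $U$ as in (2.3), put $W=\{(x,v)\in G:x\in U,\ \|v\|<\varepsilon r\}$. By (2.3), the difference $(\Delta x,\Delta v)$ of two elements of $W$ satisfies $\langle\Delta x,\Delta v\rangle\ge-\varepsilon\|\Delta x\|^2$. Therefore $\|\Delta x+\Delta v\|\ge(1-\varepsilon)\|\Delta x\|$, and
$$\|\Delta x-\Delta v\|^2\le\|\Delta x+\Delta v\|^2+4\varepsilon\|\Delta x\|^2\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\|\Delta x+\Delta v\|^2 .$$

Let $D\subset U$ be a closed ball centered at $\bar x$, and put $\bar p=\bar x+\bar v$. By (2.4), $\bar x$ is the only point of $C\cap D$ nearest to $\bar p$. Hence the points $x\in C\cap D$ nearest to $p$ tend to $\bar x$ as $p\to\bar p$, and $(x,p-x)\in W$ for $p$ near $\bar p$.

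Thus $Q$ is Lipschitz-like around $(\bar x+\bar v,\bar x-\bar v)$ with constant $(1+\varepsilon)/(1-\varepsilon)$. If $\bar v=0$, then $\varepsilon$ may be arbitrarily small. Lemma 2.2 gives both claims. □

### 3.2. Sets with continuous boundaries

Call $(x,v)\in G$ a *returning pair* if $v\ne0$ and $x+v\in C$. The following lemma reduces both of our main theorems to the exclusion of such pairs.

**Lemma 3.2.** *Let $\bar x\in C$, and suppose that $(\bar x,0)$ is not a limit of returning pairs. Then each of the following conditions implies that $C$ is prox-regular at $\bar x$:*

(a) *$(\bar x,0)$ is not focal, and $C$ has the orthogonality property around $\bar x$.*

(b) *$\partial^2\delta_C(x,0)$ is positive semidefinite for all $x\in C$ near $\bar x$.*

*Proof.* Assume (a). Take $(x_0,v_0)\in G$ near $(\bar x,0)$ and $y\in\Pi(x_0+v_0)$. The vector $h=y-x_0-v_0$ has norm at most $\|v_0\|$. By Lemma 2.3 it has a lift from $(x_0,v_0)$, which stays near $(\bar x,0)$ and is therefore orthogonal. The endpoint satisfies $x(1)+v(1)=y\in C$ and is not a returning pair, so $v(1)=0$. As $\|v(\cdot)\|$ is $\|h\|$-Lipschitz,
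$$\|v_0\|\le\|h\|=d(x_0+v_0,C).$$
Lemma 2.1 yields prox-regularity.

Assume (b). In view of (a) and Lemma 2.4, it suffices to prove normal regularity at every $a\in C$ near $\bar x$. Note that $(a,0)$ is not a limit of returning pairs either. Fix a unit vector $w\in N(a;C)$ and a number $K>1$. For $y\in C\setminus\{a\}$ close to $a$, put $s=\|y-a\|$ and take a $K$-lift of $y-a-sw$ from $(a,sw)$. As before, it ends at $(y,0)$. Hence
$$\|y-a+sw\|\le K\|y-a-sw\|.$$
Squaring gives $\langle w,y-a\rangle\le\frac{K^2-1}{K^2+1}\|y-a\|$. Since $K>1$ was arbitrary, $w\in\widehat N(a;C)$. □

**Definition 3.3.** The set $C$ has a *continuous boundary* around $\bar x\in\partial C$ if, in suitable orthonormal coordinates, it coincides near $\bar x$ with the epigraph of a continuous function $\varphi:\mathbb R^{n-1}\to\mathbb R$.

This allows cusps and nowhere differentiable boundaries. It covers the finite-dimensional sets of [7, Definitions 3.7 and 3.10].

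**Theorem 3.4.** *Let $C$ have a continuous boundary around $\bar x\in\partial C$. The following properties are equivalent:*

(i) *$C$ is prox-regular at $\bar x$.*

(ii) *$\partial^2\delta_C(x,0)$ is positive semidefinite for every $x\in\partial C$ near $\bar x$.*

*If, in addition, $C$ is normally regular around $\bar x$ or semialgebraic, they are also equivalent to:*

(iii) *$\partial^2\delta_C(\bar x,0)$ has no negative eigenvalue.*

*Proof.* Since $S$ is closed, Proposition 3.1 shows that (i) implies (ii). Clearly (ii) implies (iii).

The properties in question, including the orthogonality property, are local. So for the converse implications we may assume that $C=\operatorname{epi}\varphi$. Let $e$ be the last coordinate vector. Then
$$x+te\in\operatorname{int}C\quad\text{and}\quad\langle v,e\rangle\le0\qquad\forall (x,v)\in G,\ \forall t>0. \tag{3.1}$$

*Step 1.* Suppose that $(a,0)$ is not focal and is the limit of returning pairs $(x_k,v_k)$. Let $K$ and $\eta$ be as in Lemma 2.3 for $(a,0)$. We show that *$h=\eta e$ has a $K$-lift from $(a,0)$ that is not orthogonal.*

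For large $k$, take a $K$-lift $(x_k(\cdot),v_k(\cdot))$ of $h$ from $(x_k,v_k)$, and put $y_k=x_k+v_k\in C$. If $v_k(t)\ne0$, then $x_k(t)\in\partial C$, and so
$$\|v_k(t)\|\ge d(y_k+th,\partial C). \tag{3.2}$$
We have $v_k(0)\neq0$. If $v_k(\cdot)$ had a first zero $t_0>0$, then letting $t\uparrow t_0$ in (3.2) would give $y_k+t_0h\in\partial C$, contrary to (3.1). Thus (3.2) holds on $[0,1]$.

A subsequence of these lifts converges uniformly to a $K$-lift $(x(\cdot),v(\cdot))$ of $h$ from $(a,0)$, and
$$\|v(1)\|\ge d(a+h,\partial C)>0.$$
If this lift were orthogonal, (2.7) and (3.1) would make $\|v(\cdot)\|$ nonincreasing. This is impossible because $v(0)=0$.

*Step 2.* Assume (iii) and the additional hypothesis. By Lemma 2.4, for fixed $K$ and small $\eta$, every $K$-lift of $\eta e$ from $(\bar x,0)$ is orthogonal. By Step 1, $(\bar x,0)$ is not a limit of returning pairs. Lemma 3.2(a) gives (i).

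*Step 3.* Assume only (ii). At interior points of $C$ all values of $\partial^2\delta_C(x,0)$ equal $\{0\}$. So there is an open neighborhood $U$ of $\bar x$ such that $\partial^2\delta_C(x,0)$ is positive semidefinite for all $x\in C\cap U$. We claim that
$$e\in T(a;S)\qquad\forall a\in S\cap U. \tag{3.3}$$

Suppose this fails at $a$. Then there is $\gamma>0$ such that $d(a+se,S)>\gamma s$ for all small $s>0$. By Lemma 3.2(b), $(a,0)$ is a limit of returning pairs. Positive semidefiniteness allows us to apply Step 1 with $K^2=1+4\gamma^2$ and a small $\eta$. For the resulting lift, $x(t)-v(t)-a=t\eta e-2v(t)$. Using (3.1), we obtain
$$t^2\eta^2+4\|v(t)\|^2\le\|t\eta e-2v(t)\|^2\le K^2t^2\eta^2 .$$
Hence $\|x(t)-(a+t\eta e)\|=\|v(t)\|\le\gamma t\eta$, and so $x(t)\notin S$ for $t>0$. In particular, $C$ is normally regular at $x(t)$ for $t>0$. By (2.6) the lift is orthogonal, which contradicts its choice. This proves (3.3).

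Nagumo's theorem [2, Chap. 4] states that a continuous vector field on a locally compact subset of $\mathbb R^n$, with values in the contingent cones of that subset, has a local forward trajectory in the subset from each of its points. Apply it to the constant field $e$ on $S\cap U$. If $\bar x\in S$, we get $\bar x+te\in S\subset\partial C$ for small $t>0$, contrary to (3.1). Hence $\bar x\notin S$. □

Without the additional hypothesis, a test at one point does not suffice, even for Lipschitz boundaries.

**Example 3.5.** Let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. Such sets are a classical source of Lipschitz functions with large subdifferentials. With $\chi_E$ the characteristic function of $E$, put
$$\varphi(t)=\int_0^ts^2\big(2\chi_E(s)-1\big)\,ds,\qquad C=\operatorname{epi}\varphi.$$
If $|c|<t^2$, the function $s\mapsto\varphi(s)-cs$ is monotone on no interval near $t$. It therefore has local minimizers arbitrarily close to $t$. Together with the local Lipschitz bound, this shows that the limiting subdifferential is $\partial\varphi(t)=[-t^2,t^2]$. So $C$ fails to be normally regular at $(t,\varphi(t))$ whenever $t\ne0$ and $\varphi'(t)$ exists. Hence $C$ is not prox-regular at the origin.

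The set $G$ consists of $(\operatorname{int}C)\times\{0\}$ and the pairs
$$\big((t,\varphi(t)),\ \beta(ct^2,-1)\big),\qquad |c|\le1,\ \beta\ge0.$$
Let $(z,-u)$ be a Fréchet normal to $G$. At a pair of the first kind, $z=0$. At a pair of the second kind, varying $t$ in both directions gives
$$|z_1|\le t^2|z_2|+2\beta|t||u_1|.$$
If $\beta>0$, varying $\beta$ gives $u_2=ct^2u_1$. If $\beta=0$, increasing $\beta$ with $c=0$ gives $u_2\le0$, and moving upward in $C\times\{0\}$ gives $z_2\le0$.

Passing to the limit, every $(z,-u)\in N((0,0);G)$ satisfies $z_1=0$ and $z_2u_2\ge0$. Thus $\partial^2\delta_C(0,0)$ is positive semidefinite.

Since the focal pairs form a closed set, $\partial^2\delta_C(x,0)$ has no negative eigenvalue for any $x\in C$ near $0$. So positive semidefiniteness in (ii) cannot be replaced by the eigenvalue condition either.

### 3.3. Sets with arbitrary boundaries

For a general closed set, possibly with empty interior, no direction like $e$ is available. We use a quantitative form of connectedness instead, also known as bounded turning.

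**Definition 3.6.** The set $C$ is *linearly connected* around $\bar x\in C$ if there are $\Lambda\ge1$ and a neighborhood $U$ of $\bar x$ such that any $x,y\in C\cap U$ lie in a connected subset of $C$ of diameter at most $\Lambda\|x-y\|$.

Two preparations are needed. The first identifies the best radius at points already known to be prox-regular. Its bootstrap argument is akin to those in [10, Sect. 3]. For exact moduli of prox-regular functions in other terms, see [12, 19].

**Proposition 3.7.** *If $C$ is prox-regular at $\bar x$, then the supremum of the admissible radii at $\bar x$ equals $\rho(\bar x)$.*

*Proof.* Let $r^*$ be this supremum. Proposition 3.1 gives $r^*\le\rho(\bar x)$. Suppose that $r^*<\rho(\bar x)$. The pairs $(\bar x,v)\in G$ with $\|v\|\le r^*$ form a compact set containing no focal pair. By Lemma 2.3, a finite covering, and the closedness of $G$, there are $K>1$ and $\eta>0$ such that $K$-lifts of all $h$ with $\|h\|\le\eta$ exist from all $(x,v)\in G$ with $\|x-\bar x\|\le\eta$ and $\|v\|\le r^*$.

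Choose $r<r'<r^*$ with $(1+1/K)r>r^*$. Let $U$ be a neighborhood of $\bar x$ on which (2.3) holds with radius $r'$, and put $\theta=1/(K+1)$. Take $x,y\in C$ sufficiently close to $\bar x$ and $v\in N(x;C)$ with $\|v\|=r$. A $K$-lift of $\theta(y-x)$ from $(x,v)$ stays in $U\times\overline B(0,r')$, so it is orthogonal. Apply (2.4) to its endpoint $(x',v')$ and to $y$, and then use (2.8):
$$\|v-(1-\theta)(y-x)\|^2=\|x'+v'-y\|^2\ge\|v'\|^2\ge\|v\|^2+2\theta\langle v,y-x\rangle-K\theta^2\|y-x\|^2 .$$
Therefore
$$2\langle v,y-x\rangle\le\big((1-\theta)^2+K\theta^2\big)\|y-x\|^2=\frac K{K+1}\|y-x\|^2 .$$
So $(1+1/K)r$ is admissible, contrary to the definition of $r^*$. □

The second preparation is a uniqueness statement of mountain pass type.

**Lemma 3.8.** *Let $p\in\mathbb R^n$, $R>0$ and $Z=C\cap\overline B(p,R)$. Suppose that $Z\cap S=\emptyset$ and $\rho(x)>R$ for all $x\in Z$. Then each connected subset of $Z$ contains at most one point of $J(p)$.*

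*Proof.* Let $c\in J(p)\cap Z$. By Proposition 3.7, some $r>R$ is admissible at $c$. Then (2.4) gives
$$\|p-y\|^2\ge\|p-c\|^2+(1-R/r)\|y-c\|^2 \tag{3.4}$$
for $y\in C$ near $c$. If such a $y$ belongs to $J(p)\cap Z$, the same inequality holds with $c$ and $y$ interchanged, so $y=c$. Hence the compact set $J(p)\cap Z$ is finite.

By Lemma 2.1, for small $\tau\in(0,1)$ the map $\Phi(x)=\Pi(x+\tau(p-x))$ is single-valued and continuous on $Z$, and it fixes each point of $J(p)\cap Z$. Conversely, its fixed points belong to $J(p)$. Comparing the distances from $x+\tau(p-x)$ to $\Phi(x)$ and to $x$ gives $\|\Phi(x)-x\|^2\le2\tau\langle p-x,\Phi(x)-x\rangle$. Thus
$$\|p-\Phi(x)\|^2\le\|p-x\|^2-(\tau^{-1}-1)\|\Phi(x)-x\|^2 .$$
So $\Phi(Z)\subset Z$, the steps along each orbit tend to zero, and all cluster points of an orbit are fixed points. As there are finitely many fixed points, each orbit converges to one of them.

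Fix $c\in J(p)\cap Z$. Choose $\sigma>0$ so that (3.4) holds on $Z\cap\overline B(c,\sigma)$ and this set contains no other fixed point. Choose $\sigma'\in(0,\sigma)$ with $\Phi(Z\cap B(c,\sigma'))\subset B(c,\sigma)$, and put
$$m=\inf\{\|p-y\|:y\in Z,\ \sigma'\le\|y-c\|\le\sigma\}>\|p-c\|.$$
The set $O=\{y\in Z\cap B(c,\sigma'):\|p-y\|<m\}$ is open in $Z$, contains $c$, and is mapped into itself by $\Phi$. So the points whose orbits converge to $c$ form the relatively open set $\bigcup_k\Phi^{-k}(O)$. These sets partition $Z$, and each contains exactly one point of $J(p)$. □

**Theorem 3.9.** *For any closed set $C\subset\mathbb R^n$ and any $\bar x\in C$, the following properties are equivalent:*

(i) *$C$ is prox-regular at $\bar x$.*

(ii) *$C$ is normally regular and linearly connected around $\bar x$, and $\partial^2\delta_C(\bar x,0)$ is positive semidefinite.*

(iii) *$C$ is normally regular and linearly connected around $\bar x$, and $\partial^2\delta_C(\bar x,0)$ has no negative eigenvalue.*

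*Proof.* Assume (i). For $x,y\in C$ near $\bar x$, Lemma 2.1 shows that $\Pi([x,y])$ is a path in $C$ joining $x$ to $y$. It lies in $\overline B(x,2\|x-y\|)$, so $C$ is linearly connected around $\bar x$. The rest of (ii) follows from (2.3) and Proposition 3.1. Clearly (ii) implies (iii).

Assume (iii). Choose an open neighborhood $U$ of $\bar x$ such that $C$ is normally regular at all points of $C\cap U$ and Definition 3.6 holds with some $\Lambda$. Since the focal pairs form a closed set, we may also assume that $\rho\ge\rho_0>0$ on $C\cap U$. Put $M=2\Lambda+2$ and choose $\varepsilon>0$ so that $\beta:=(M+1)\varepsilon$ satisfies
$$(3M+2)\beta<1. \tag{3.5}$$
We suppose that $S\cap U\ne\emptyset$ and derive a contradiction in three steps.

*Step 1.* Let $a\in C\cap U$. We show that every $(x,v)\in G$ near $(a,0)$ satisfies
$$d(x+v,C)<\|v\|\quad\Longrightarrow\quad d(x,S)\le M\|v\|. \tag{3.6}$$
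Put $p=x+v$ and take $y\in\Pi(p)$. If $d(p,C)<\|v\|$, then $x$ and $y$ are distinct points of $J(p)$ with $\|x-y\|\le2\|v\|$. By linear connectedness they lie in a connected subset of $C\cap\overline B(p,R)$, where $R=(2\Lambda+1)\|v\|$. For $(x,v)$ near $(a,0)$, this ball lies in $U$ and $R<\rho_0$. By Lemma 3.8 the ball must meet $S$, which gives (3.6).

*Step 2.* We find $a\in S\cap U$ and a neighborhood $V$ of $a$ such that, with $T:=T(a;C)$,
$$d(y-s,T)\le\varepsilon\|y-s\|\qquad\forall s\in S\cap V,\ \forall y\in C\cap V. \tag{3.7}$$
For each fixed $s\in C$, we have $d(y-s,T(s;C))=o(\|y-s\|)$ as $y\to s$ in $C$. Also, the nonempty compact subsets of $\overline B(0,1)$ form a separable space in the Hausdorff metric. Hence $S\cap U$ is a countable union of sets $S_j$, with associated numbers $r_j>0$, such that for all $s,s'\in S_j$:

- $d(y-s,T(s;C))\le\frac\varepsilon2\|y-s\|$ for all $y\in C\cap B(s,r_j)$;
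- $T(s;C)\cap\overline B(0,1)$ and $T(s';C)\cap\overline B(0,1)$ are at Hausdorff distance at most $\varepsilon/2$.

Projection onto a closed convex cone does not increase norms. It follows that $d(y-s,T(s';C))\le\varepsilon\|y-s\|$ for such $s$, $s'$ and $y$.

The space $S\cap U$ is locally compact. By Baire's theorem, some $S_j$ is dense in a nonempty relatively open subset $O$ of it. Choose $a\in S_j\cap O$ and take $s'=a$. By continuity, the last estimate extends to all $s\in O$ and $y\in C\cap B(s,r_j)$. This gives (3.7). Shrinking $V$, we may assume that (2.1) holds too.

*Step 3.* Since $a\in S$ and $(a,0)$ is not focal, Lemma 3.2(a) provides returning pairs $(x,v)$ arbitrarily close to $(a,0)$. Take one so close that (2.1), (3.6) and (3.7) apply to all the points below. Put $\ell=\|v\|$ and $y=x+v\in C$, and let $s$ be a point of $S$ nearest to $x$. By (3.6), $\|x-s\|\le M\ell$.

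Let $w_0$ and $w_1$ be the projections of $x-s$ and $y-s$ onto $T$. Their norms are at most $(M+1)\ell$, and (3.7) gives
$$\|x-s-w_0\|\le\beta\ell,\qquad\|y-s-w_1\|\le\beta\ell.$$
For $t\in[0,1]$, the vector $w_t=(1-t)w_0+tw_1$ belongs to $T$. By the first inequality in (2.1),
$$d(x+tv,C)\le\|x+tv-s-w_t\|+d(s+w_t,C)\le2\beta\ell .$$
Take $t=3\beta<1$. Then $d(x+tv,C)<\|tv\|$, so (3.6) applied to $(x,tv)$ improves our bound to $\|x-s\|\le3M\beta\ell$. Finally, the second inequality in (2.1) yields
$$\ell^2=\langle v,w_1\rangle+\langle v,y-s-w_1\rangle+\langle v,s-x\rangle\le(\beta+\beta+3M\beta)\ell^2 .$$
This contradicts (3.5). Hence $S\cap U=\emptyset$, and (i) holds. □

None of the three conditions in (ii) or (iii) can be dropped.

**Example 3.10.** Consider the semialgebraic subsets of $\mathbb R^2$
$$C_1=\{x:|x_2|=x_1^2\},\qquad C_2=\{x:x_1x_2=0\},\qquad C_3=\{x:x_2\ge-|x_1|^{3/2}\}.$$
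None is prox-regular at $0$. Indeed, for small $t>0$, the point $(t,0)$ has more than one nearest point in $C_1$, and $(t,t)$ has more than one in $C_2$. For $C_3$, inequality (2.3) fails with $x=0$ and $v=(0,-1)$.

Each of $C_1$ and $C_2$ is a union of two smooth curves, and its set $G$ is the union of their normal bundles. A limiting normal to a union of two closed sets is a limiting normal to one of them. So Proposition 3.1 shows that $\partial^2\delta_{C_i}(x,0)$ is positive semidefinite at every $x\in C_i$, for $i=1,2$.

The set $C_1$ is normally regular, and lacks only linear connectedness. The set $C_2$ is linearly connected, and lacks only normal regularity. The set $C_3$ has a $C^1$ boundary, and fails only the second-order condition. The first two sets also show that the assumption on the boundary cannot be omitted from Theorem 3.4.

### 3.4. Prox-regularity, reach and convexity

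The *reach* of $C$ is the supremum of the numbers $r\geq0$ such that $\Pi(p)$ is a singleton whenever $d(p,C)<r$. For $r>0$, one has $\operatorname{reach}C\ge r$ if and only if (2.3) holds with $U=\mathbb R^n$; see [11, Theorems 4.8 and 4.18] and [17].

For compact $C^2$ submanifolds, the reach is determined either by curvature or by a bottleneck [1, Theorem 3.4]. Lieutier and Wintraecken [13, Theorem 6] extended this alternative to all compact sets, with curvature replaced by a limit of the reaches of small pieces of the set. Our criteria allow the local term to be computed from $\partial^2\delta_C$, without knowing beforehand that the reach is positive. We use the following assumption.

**(H)** *Around each of its boundary points, $C$ is normally regular and linearly connected, or it has a continuous boundary and is normally regular or semialgebraic.*

Under (H), Theorems 3.4 and 3.9 show that $C$ is prox-regular at every $x$ with $\rho(x)>0$. Put
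$$\rho_C=\inf_{x\in C}\rho(x),\qquad b_C=\inf\{\|x-y\|:x\ne y,\ (x,y-x)\in G,\ (y,x-y)\in G\}.$$

**Theorem 3.11.** *If $C$ is compact and satisfies* (H), *then*
$$\operatorname{reach}C=\min\{\rho_C,\ b_C/2\}.$$

*Proof.* Put $R=\operatorname{reach}C$. Proposition 3.1 gives $R\le\rho_C$. Taking $v=y-x$ in (2.3) gives $R\le b_C/2$. It remains to show that $R<\rho_C$ implies $b_C\le2R$.

Fix $r\in(R,\rho_C)$. By (H), $C$ is prox-regular at every point. By Proposition 3.7 and compactness, there is $\sigma>0$ such that the inequality in (2.3) holds with radius $r$ whenever $\|y-x\|<\sigma$. Now
$$\frac1R=\sup\Big\{\frac{2\langle w,y-x\rangle}{\|y-x\|^2}:(x,w)\in G,\ \|w\|=1,\ y\in C\setminus\{x\}\Big\},$$
where $1/0=+\infty$. As $1/R>1/r$, the supremum may be restricted to the compact set of triples with $\|y-x\|\ge\sigma$. So $R>0$, and the supremum is attained at some $(x,w,y)$.

Both $x$ and $y$ are then nearest points to $p=x+Rw$. Hence $w'=(p-y)/R$ is a unit normal at $y$, and $w'\neq w$. If $w'=-w$, then $y-x=2Rw$ and $x-y=2Rw'$, so $b_C\le2R$.

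Otherwise $w$ and $w'$ are linearly independent. Choose $g$ with $\langle w,g\rangle=-2$ and $\langle w',g\rangle=-1$. The pair $(y,Rw')$ is not focal. For small $\tau>0$, let $(y',v')$ be the endpoint of a lift of $\tau g$ from this pair, given by Lemma 2.3. The lift is orthogonal, so (2.8) and a direct computation give
$$\|v'\|^2=R^2-2R\tau+O(\tau^2),\qquad\|y'+v'-x\|^2=R^2-4R\tau+O(\tau^2).$$
Thus $\|y'+v'-x\|<\|v'\|<R$ for small $\tau$. This contradicts (2.4) with radius $R$. □

For the same class of sets, convexity can be decided by testing only the vectors $z\in\partial^2\delta_C(x,v)(u)$ that are parallel to $u$.

**Corollary 3.12.** *A closed connected set $C$ satisfying* (H) *is convex if and only if no $\partial^2\delta_C(x,v)$ with $(x,v)\in G$ has a negative eigenvalue.*

*Proof.* By (2.2), the eigenvalue condition means that there is no focal pair. For a convex set all radii are admissible, so Proposition 3.1 gives necessity.

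Conversely, suppose there is no focal pair. Then $C$ is prox-regular everywhere. Its path components are relatively open, since nearby points are joined by the paths $\Pi([x,y])$. So $C$ is path connected. Lemma 3.8, with arbitrarily large $R$, shows that every $J(p)$ has at most one element. Thus every point has a unique nearest point in $C$, and $C$ is convex by Motzkin's theorem. □

## 4. Weak convexity and smoothness of functions

A function $f$ is *lower-$C^2$* around $\bar\xi$ if $f+\frac\sigma2\|\cdot\|^2$ is convex near $\bar\xi$ for some $\sigma>0$. The limiting second-order subdifferential of $f$ itself at $\bar\xi$ cannot detect this property. For instance, the derivatives of $|t|^{3/2}$ and $-|t|^{3/2}$ have $C^1$ graphs with the same vertical tangent at the origin. So the two functions have the same second-order subdifferential there, although only the first is lower-$C^2$. The indicator function of the epigraph does distinguish them.

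**Theorem 4.1.** *Let $f:\mathbb R^m\to\mathbb R$ be locally Lipschitz, $C=\operatorname{epi}f$ and $\bar x=(\bar\xi,f(\bar\xi))$. Then $f$ is lower-$C^2$ around $\bar\xi$ if and only if $\partial^2\delta_C(x,0)$ is positive semidefinite for all $x\in\operatorname{gph}f$ near $\bar x$.*

*If $f$ is semialgebraic, or $C$ is normally regular around $\bar x$ (as when $f$ is $C^1$-smooth), this holds if and only if $\partial^2\delta_C(\bar x,0)$ has no negative eigenvalue.*

*Proof.* By Theorem 3.4, we only need the known equivalence between prox-regularity of $C$ at $\bar x$ and the lower-$C^2$ property (cf. [8]). We recall the argument.

The nonzero normals to $C$ are the positive multiples of $(\xi^*,-1)$ at points $(\xi,f(\xi))$, where $\xi^*\in\partial f(\xi)$. These subdifferentials are nonempty and locally bounded. Since $f$ is locally Lipschitz, (2.3) holds for some $r$ and $U$ exactly when, for some $\sigma>0$,
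$$f(\xi')\ge f(\xi)+\langle\xi^*,\xi'-\xi\rangle-\frac\sigma2\|\xi'-\xi\|^2$$
for all $\xi,\xi'$ near $\bar\xi$ and all $\xi^*\in\partial f(\xi)$. This is equivalent to the convexity of $f+\frac\sigma2\|\cdot\|^2$ near $\bar\xi$. □

Applied to graphs instead of epigraphs, the same test characterizes smoothness.

**Theorem 4.2.** *Let $F:\mathbb R^m\to\mathbb R^k$ be locally Lipschitz, $C=\operatorname{gph}F$ and $\bar x=(\bar\xi,F(\bar\xi))$. Then $F$ is $C^{1,1}$-smooth around $\bar\xi$ if and only if $\partial^2\delta_C(x,0)$ is positive semidefinite for all $x\in C$ near $\bar x$.*

*Proof.* If $F$ is $C^{1,1}$-smooth around $\bar\xi$, the normals to $C$ near $\bar x$ have the form $(-\nabla F(\xi)^Tb,b)$. Taylor's estimate gives (2.3), and Proposition 3.1 applies.

Conversely, assume positive semidefiniteness. Replacing $C$ by $AC$, with $A$ an invertible matrix, replaces the normals $(z,-u)$ to $G$ by $(A^{-T}z,-Au)$. This preserves $\langle z,u\rangle$. So we may multiply $F$ by a positive constant and assume that it has a Lipschitz constant $L<1$ near $\bar\xi$.

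By the Mordukhovich criterion, normals $(a,b)$ to $C$ near $\bar x$ satisfy $\|a\|\le L\|b\|$. Differences $(a,b)$ of points of $C$ near $\bar x$ satisfy $\|b\|\le L\|a\|$. Hence there are no returning pairs near $(\bar x,0)$, and $C$ is prox-regular at $\bar x$ by Lemma 3.2(b).

The passage from positive reach of a Lipschitz graph to $C^{1,1}$-smoothness is known [11, Remark 4.20], [18], and it is short. At a differentiability point $\xi$ of $F$, apply (2.3) to the normals $(-A_\xi^Tb,b)$, where $A_\xi=\nabla F(\xi)$. This gives
$$\|F(\xi')-F(\xi)-A_\xi(\xi'-\xi)\|\le c\|\xi'-\xi\|^2 \tag{4.1}$$
for $\xi,\xi'$ near $\bar\xi$, with a fixed constant $c$. By Rademacher's theorem and a limiting argument, every $\xi$ near $\bar\xi$ has a matrix $A_\xi$ satisfying (4.1). So $F$ is differentiable near $\bar\xi$, with $\nabla F(\xi)=A_\xi$.

Now let $\|h\|=\|\xi'-\xi\|$, and apply (4.1) to the pairs $(\xi,\xi')$, $(\xi,\xi'+h)$ and $(\xi',\xi'+h)$. This yields $\|(A_{\xi'}-A_\xi)h\|\le6c\|h\|^2$. Hence $\nabla F$ is Lipschitz near $\bar\xi$. □
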